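# Optimal Solutions of the Extremal Width Problem of Strang's Type

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

On a finite network, the extremal width problem of Duffin [3] is solved by the absolute value of the electric current. Yamasaki [12] determined the value of this problem on an infinite network, and Muku and Yamasaki [8] did so for the general sources considered by Strang [11]. Their theorems identify an infimum. We ask whether it is a minimum, and how badly the current can violate the cut constraints.

Let $G=\{X,Y,K\}$ be an infinite, connected, locally finite graph without self-loops, with node set $X$, arc set $Y$ and incidence matrix $K$. A resistance $r>0$ on $Y$ makes it a network $N=\{G,r\}$. We write $L$, $L^+$ and $L_0$ for the real, the non-negative and the finitely supported functions on a set, and $\varphi_A$ for the characteristic function of $A\subset X$. Put $\langle u,v\rangle=\sum_x u(x)v(x)$ and

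$$\nabla u(y)=\sum_{x}K(x,y)u(x),\qquad \partial w(x)=\sum_{y}K(x,y)w(y),$$

$$H(w)=\sum_y r(y)w(y)^2,\qquad \|u\|_W=\sum_y W(y)|\nabla u(y)|\quad(W\in L^+(Y)).$$

Thus $\|\varphi_A\|_W$ is the $W$-capacity of the cut between $A$ and $X-A$. By a *source* we mean a non-zero $f\in L_0(X)$ with $\langle f,1\rangle=0$. An example is $f_{ab}=\varphi_{\{b\}}-\varphi_{\{a\}}$ for distinct nodes $a,b$. For a source $f$, let $\mathbf F_1(f)=\{w\in L_0(Y);\ \partial w=f\}$ and consider three problems:

(1.1) Find $M^*(f;W)=\inf\{\|\varphi_A\|_W/|\langle f,\varphi_A\rangle|;\ A\subset X,\ \langle f,\varphi_A\rangle\ne0\}$.

(1.2) Minimize $H(W)$ subject to $W\in L^+(Y)$ and $M^*(f;W)\ge1$.

(1.3) Find $d^*(f)=\inf\{H(w);\ w\in\mathbf F_1(f)\}$.

Problem (1.2) is the extremal width problem. In this notation, Theorems 3.5 and 4.1 of [8] give:

THEOREM 1.1. *For every source $f$ and every $W\in L^+(Y)$,*

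$$M^*(f;W)=\sup\{t\ge0;\ t|w|\le W\text{ for some }w\in\mathbf F_1(f)\},$$

*and the value of Problem (1.2) is $d^*(f)$.*

Let $w_f$ be the element of least energy in the closure of $\mathbf F_1(f)$ for the norm $H^{1/2}$. This is the *free current*. We define the *defect* of $f$ by

$$\delta(f)=\sup\{\langle f,\varphi_A\rangle-\|\varphi_A\|_{|w_f|};\ A\subset X\}\ \ge 0.$$

Problem (1.2) has an optimal solution exactly when $\delta(f)=0$ (Lemma 2.2). We shall prove three results.

* If every harmonic function with finite Dirichlet sum is constant, then
$$\delta(f)=\max\{\langle f,h\rangle;\ h\text{ harmonic},\ 0\le h\le1\},$$
and a worst cut is given by the sign of the potential (Theorem 3.4).
* If the harmonic functions with finite Dirichlet sum form a finite-dimensional space, then Problem (1.2) has an optimal solution for every source if and only if every bounded harmonic function has finite Dirichlet sum (Theorem 4.3).
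* Without such an assumption the failure can be total. There is a planar Cayley graph of a free group, with $r=1$, on which the free current between two nodes vanishes on every arc of a cut separating them (Theorem 5.4).

In Fuglede's theory [4], an extremal function exists once an exceptional family of constraints is discarded, and Yamasaki [13] introduced exceptional sets of cuts. Our results describe what happens on the discarded cuts. Flows passing through infinity were studied by Aharoni et al. [1] for prescribed capacities, and by Georgakopoulos [5] for currents that are conserved across finite cuts. The free current is always conserved across finite cuts, so its defect comes from infinite cuts alone. We have not found the three results above in the literature. We obtain no general existence criterion when the space in the second result is infinite-dimensional.

## 2. The flow of least energy

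Put $D(u,v)=\sum_y r(y)^{-1}\nabla u(y)\nabla v(y)$, $D(u)=D(u,u)$ and $|du|=r^{-1}|\nabla u|$. Let $c(x,z)$ be the sum of $r^{-1}$ over the arcs joining $x$ and $z$. We take the Laplacian with the sign

$$\Delta u(x)=\partial(r^{-1}\nabla u)(x)=\sum_z c(x,z)(u(x)-u(z)),$$

so that $\langle\Delta u,k\rangle=D(u,k)$ for $k\in L_0(X)$.

Let $\mathbf D=\{u;\ D(u)<\infty\}$, with the norm $(D(u)+u(x_0)^2)^{1/2}$ for a fixed node $x_0$, and let $\mathbf D_0$ be the closure of $L_0(X)$ in $\mathbf D$. Denote by $\mathbf{HD}$, $\mathbf{HB}$ and $\mathbf H_1$ the sets of harmonic functions which, respectively, belong to $\mathbf D$, are bounded, and take values in $[0,1]$. We write $N\in O_{HD}$ (resp. $O_{HB}$) if $\mathbf{HD}$ (resp. $\mathbf{HB}$) consists of the constants.

We use the following standard facts (cf. [7], [10]).

(P1) $\mathbf D=\mathbf D_0+\mathbf{HD}$, and $D(v,h)=0$ for $v\in\mathbf D_0$, $h\in\mathbf{HD}$.

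(P2) $O_{HB}\subset O_{HD}$. If $N$ is recurrent, then $1\in\mathbf D_0$ and $N\in O_{HB}$.

(P3) Let $N$ be transient. The Green operator $\Gamma$ is linear and positive, and maps $\mu\in L_0(X)$ to a bounded function $\Gamma\mu\in\mathbf D_0$ with $\Delta\Gamma\mu=\mu$. For a harmonic $h\ge0$ and a finite set $F$, there is a unique $\mu$ supported in $F$ with $\Gamma\mu=h$ on $F$. It satisfies $\mu\ge0$ and $\Gamma\mu\le h$ on $X$ (balayage).

Write $k_n\rightharpoonup k$ if $k_n\to k$ pointwise and $\sup_nD(k_n)<\infty$. This is weak convergence in $\mathbf D$, so $\mathbf D_0$ is closed under it. It is preserved by composition with a Lipschitz function. Approximating by elements of $L_0(X)$, we obtain:

(P4) If $k\in\mathbf D_0$, then $k^+\in\mathbf D_0$. If $k\in\mathbf D_0$ is bounded, then $k_n\rightharpoonup k$ for a uniformly bounded sequence in $L_0(X)$, and hence $kv\in\mathbf D_0$ for every bounded $v\in\mathbf D$.

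LEMMA 2.1. *The closure of $\mathbf F_1(f)$ contains exactly one element of the form $r^{-1}\nabla u$, namely $w_f$. If $w_f=r^{-1}\nabla u$, then*

$$D(u,v)=\langle f,v\rangle\quad\text{for all }v\in\mathbf D,\tag{2.1}$$

*and $u$ attains its maximum and its minimum on the support of $f$.*

PROOF. An element $w$ of the closure has least energy if and only if it is orthogonal to all $w'\in L_0(Y)$ with $\partial w'=0$. These $w'$ are spanned by the flows around finite cycles, so the condition says that $rw$ is a gradient.

The identity $\sum_y w(y)\nabla v(y)=\langle f,v\rangle$ holds on $\mathbf F_1(f)$ and passes to the closure. This gives (2.1).

Let $v$ be $u$ truncated at its largest and smallest values on the support of $f$. Then $D(v)\le D(u)$, and $D(u,v)=D(u)$ by (2.1). Hence $D(u-v)\le0$, and $u=v$. ∎

LEMMA 2.2. *Problem (1.2) has an optimal solution if and only if $\delta(f)=0$, and the only optimal solution is then $|w_f|$. For $f=f_{ab}$ we have $M^*(f;|w_f|)=1-\delta(f)$.*

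PROOF. Replacing $A$ by $X-A$ changes the sign of $\langle f,\varphi_A\rangle$. Thus $\delta(f)=0$ means that $|w_f|$ is feasible, and in that case it is optimal by Theorem 1.1.

Conversely, let $W$ be optimal. Theorem 1.1 gives $w_n\in\mathbf F_1(f)$ with $|w_n|\le(1+1/n)W$. Since $H(W)=H(w_f)$, we have
$$H(w_n-w_f)=H(w_n)-H(w_f)\to0.$$
Hence $|w_f|\le W$, and equality of the energies forces $W=|w_f|$.

For $f=f_{ab}$, the definitions give $\delta(f)=\max\{0,1-M^*(f;|w_f|)\}$. The function $u$ of Lemma 2.1 satisfies $u(b)-u(a)=D(u)>0$, so it is largest at $b$. The cut around $b$ therefore has capacity $\Delta u(b)=1$, and $M^*(f;|w_f|)\le1$. ∎

## 3. Min-cut of a current and bounded harmonic functions

Let $\mathbf S$ be the set of $u\in\mathbf D$ with $\sum_x|\Delta u(x)|<\infty$. For $u\in\mathbf S$, call a function $k$ *$u$-summable* if it is bounded and $\|k\|_{|du|}<\infty$. These functions form an algebra which contains the bounded elements of $\mathbf D$. For them we put

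$$\ell_u(k)=\langle\Delta u,k\rangle-D(u,k),$$

where both sums converge absolutely. A set $A$ is $u$-summable if $\varphi_A$ is, and we write $\ell_u(A)=\ell_u(\varphi_A)$. This finitely additive set function measures the current which $A$ exchanges with infinity.

LEMMA 3.1. *Let $u\in\mathbf S$, let $A$ be $u$-summable and let $k\in\mathbf D_0$ be bounded. Then $\ell_u(k\varphi_A)=0$. In particular, $\langle\Delta u,k\rangle=D(u,k)$.*

PROOF. Take $k_n$ as in (P4). Then $\ell_u(k_n\varphi_A)=0$. Pass to the limit, using weak convergence on the arcs inside $A$, and dominated convergence on the nodes and on the arcs of the cut. ∎

We now separate the sets where the potential is positive and negative. The use of such sets for Liouville theorems is classical (cf. the massive sets in [6]).

LEMMA 3.2. *Let $u\in\mathbf S\cap\mathbf D_0$ and $\Omega=\{x;\ u(x)>0\}$. Then $\Omega$ is $u$-summable, and $\ell_u(A)\le\ell_u(\Omega)$ for every $u$-summable set $A$.*

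PROOF. Put $j(x,z)=c(x,z)(u(x)-u(z))$. We claim that every $B\subset\Omega$ satisfies

$$\sum_{x\in B,\,z\notin B}j(x,z)^+\le\langle\Delta u,\varphi_B\rangle+\sum_{x\in B,\,z\notin B}j(x,z)^-.\tag{3.1}$$

We may suppose that the last sum is finite. Choose $u_n\in L_0(X)$ converging to $u$ in $\mathbf D$. For $\varepsilon>0$, put $\eta_n=\min(u_n^+/\varepsilon,1)$ and $\eta=\min(u^+/\varepsilon,1)$. Then $\eta_n\rightharpoonup\eta$ and

$$\sum_{x\in B}\eta_n(x)\Delta u(x)=\frac12\sum_{x,z\in B}j(x,z)(\eta_n(x)-\eta_n(z))+\sum_{x\in B,\,z\notin B}\eta_n(x)j(x,z).$$

The first sum on the right converges to the same sum with $\eta$ in place of $\eta_n$. That limit is non-negative, because $\eta$ is a non-decreasing function of $u$. In the second sum, apply Fatou's lemma to $j^+$ and dominated convergence to $j^-$. This yields

$$\sum_{x\in B}\eta(x)\Delta u(x)\ge\sum_{x\in B,\,z\notin B}\eta(x)j(x,z)^+-\sum_{x\in B,\,z\notin B}\eta(x)j(x,z)^-.$$

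As $\varepsilon\downarrow0$, we have $\eta\uparrow1$ on $B$, and (3.1) follows.

For $B=\Omega$ the last sum in (3.1) vanishes, so $\Omega$ is $u$-summable. Moreover, (3.1) says that $\ell_u\ge0$ on the $u$-summable subsets of $\Omega$. Applied to $-u$, the same argument shows that $\{u<0\}$ is $u$-summable and that $\ell_u\le0$ on its $u$-summable subsets. If $B\subset\{u=0\}$ is $u$-summable, then $j=0$ on $B\times B$, whence $\ell_u(B)=0$. By additivity,
$$\ell_u(A)\le\ell_u(A\cap\Omega)\le\ell_u(\Omega).\qquad∎$$

LEMMA 3.3. *For $u$ and $\Omega$ as in Lemma 3.2,*

$$\ell_u(\Omega)=\max\{\langle\Delta u,h\rangle;\ h\in\mathbf H_1\}.$$

PROOF. For $x\in\Omega$ and for $z\notin\Omega$, respectively, we have

$$\Delta(u^+)(x)=\Delta u(x)-\sum_{z'\notin\Omega}c(x,z')u^-(z'),\qquad \Delta(u^+)(z)=-\sum_{x'\in\Omega}c(x',z)u^+(x').$$

Since $c(x,z)(u^+(x)+u^-(z))=j(x,z)$ for such $x,z$, Lemma 3.2 and (P4) give

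$$u^+\in\mathbf S\cap\mathbf D_0,\qquad\langle\Delta(u^+),1\rangle=\ell_u(\Omega).\tag{3.2}$$

If $N$ is recurrent, Lemma 3.1 with $k=1$ gives $\langle\Delta(u^+),1\rangle=\langle\Delta u,1\rangle=0$. Both sides of the assertion are then zero by (P2).

Let $N$ be transient. By Lemma 3.1 and the density of $L_0(X)$ in $\mathbf D_0$,

$$\langle\Delta v,\Gamma\mu\rangle=D(v,\Gamma\mu)=\langle v,\mu\rangle\qquad(v\in\mathbf S\cap\mathbf D_0,\ \mu\in L_0(X)).\tag{3.3}$$

Take finite sets $X_n\uparrow X$. For $h\in\mathbf H_1$, let $\mu_n^h$ be given by (P3) with $F=X_n$, and put $e_n=\mu_n^1$. By uniqueness, $\mu_n^h+\mu_n^{1-h}=e_n$, so $0\le\mu_n^h\le e_n$. The functions $\Gamma\mu_n^h$ lie in $[0,1]$ and converge pointwise to $h$. From (3.2) and (3.3) we obtain

$$\lim_n\langle u^+,e_n\rangle=\lim_n\langle\Delta(u^+),\Gamma e_n\rangle=\ell_u(\Omega),$$

$$\langle\Delta u,h\rangle=\lim_n\langle u,\mu_n^h\rangle\le\lim_n\langle u^+,e_n\rangle=\ell_u(\Omega).$$

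To get equality, put $h_n=\Gamma(\varphi_\Omega e_n)$. Then $0\le h_n\le1$, so a subsequence converges pointwise to some $h$. If $x$ and all its neighbors lie in $X_n$, then $e_n(x)=\Delta\Gamma e_n(x)=0$. Hence $h\in\mathbf H_1$. Finally, $\langle\Delta u,h_n\rangle=\langle u^+,e_n\rangle$ by (3.3), and therefore $\langle\Delta u,h\rangle=\ell_u(\Omega)$. ∎

THEOREM 3.4. *Let $f$ be a source with $\langle f,h\rangle=0$ for all $h\in\mathbf{HD}$; every source has this property if $N\in O_{HD}$. Then $w_f=r^{-1}\nabla u$ for some $u\in\mathbf D_0$, and*

$$\delta(f)=\max\{\langle f,h\rangle;\ h\in\mathbf H_1\}.\tag{3.4}$$

*The supremum defining $\delta(f)$ is attained at $A=\{u>0\}$. For such $f$, Problem (1.2) has an optimal solution if and only if $\langle f,h\rangle=0$ for all $h\in\mathbf{HB}$.*

PROOF. By Lemma 2.1 and (P1), $w_f=r^{-1}\nabla(u+h)$ with $u\in\mathbf D_0$ and $h\in\mathbf{HD}$. By (2.1), $D(h)=D(u+h,h)=\langle f,h\rangle=0$. Thus $w_f=r^{-1}\nabla u$ and $\Delta u=f$.

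Sets which are not $u$-summable do not contribute to $\delta(f)$. For the others, Lemma 3.2 gives

$$\langle f,\varphi_A\rangle-\|\varphi_A\|_{|w_f|}\le\ell_u(A)\le\ell_u(\Omega).$$

Equality holds for $A=\Omega$, since $\nabla u\,\nabla\varphi_\Omega\ge0$ on every arc. Now use Lemmas 3.3 and 2.2. ∎

COROLLARY 3.5. *If $N\in O_{HB}$, Problem (1.2) has an optimal solution for every source. If $N\in O_{HD}-O_{HB}$, the numbers*

$$M^*(f_{ab};|w_{f_{ab}}|)=1-\max\{h(b)-h(a);\ h\in\mathbf H_1\}\tag{3.5}$$

*are all positive, and their infimum over $a\ne b$ is zero.*

PROOF. The first assertion follows from (P2) and Theorem 3.4. Formula (3.5) follows from that theorem and Lemma 2.2. By the maximum principle, no $h\in\mathbf H_1$ has $h(b)-h(a)=1$. On the other hand, a non-constant bounded harmonic function can be normalized to have infimum $0$ and supremum $1$. ∎

REMARK 3.6. The maximum in (3.5) is the total variation distance between the harmonic measures of $a$ and $b$ on the Poisson boundary. For $N\in O_{HD}$, the min-cut of the unit current is therefore exactly the overlap of these two measures.

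## 4. Networks with finite-dimensional HD

For a general source, the potential need not belong to $\mathbf D_0$. When $\mathbf{HD}$ is finite-dimensional, we can bring it there by composing with a polynomial. The functional $\ell_u$ obeys an exact chain rule under this operation.

LEMMA 4.1. *Let $u\in\mathbf S$ be bounded, let $q$ be a polynomial and put $v=q(u)$. Then $v\in\mathbf S$, every $u$-summable $k$ is $v$-summable, and*

$$\ell_v(k)=\ell_u(k\,q'(u)).$$

PROOF. We have $|dv|\le\text{const}\cdot|du|$. Put

$$R(x,z)=v(x)-v(z)-q'(u(x))(u(x)-u(z)).$$

Taylor's formula gives $|R(x,z)|\le\text{const}\cdot(u(x)-u(z))^2$, so $\sum_{x,z}c(x,z)|R(x,z)|<\infty$. From

$$\Delta v(x)=q'(u(x))\Delta u(x)+\sum_zc(x,z)R(x,z)$$

we see that $v\in\mathbf S$. With $k_1=k\,q'(u)$ and $\rho=\sum_{x,z}c(x,z)k(x)R(x,z)$, we also get $\langle\Delta v,k\rangle=\langle\Delta u,k_1\rangle+\rho$. Next,

$$(v(x)-v(z))(k(x)-k(z))=(u(x)-u(z))(k_1(x)-k_1(z))+k(x)R(x,z)+k(z)R(z,x).$$

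Multiplying by $c(x,z)/2$ and summing gives $D(v,k)=D(u,k_1)+\rho$. Subtraction proves the lemma. ∎

LEMMA 4.2. *Assume $\dim\mathbf{HD}<\infty$ and let $u\in\mathbf D$ be bounded. There is a polynomial $q$ such that $q(u)$ and $1-q'(u)$ belong to $\mathbf D_0$.*

PROOF. All powers of $u$ lie in $\mathbf D$, and $\mathbf D/\mathbf D_0$ is finite-dimensional by (P1). Hence $p(u)\in\mathbf D_0$ for some polynomial $p\ne0$. Let $Z$ be the finite set of real zeros of $p$.

Let $\psi$ be any polynomial vanishing on $Z$, and put $\psi_\varepsilon=(\operatorname{sgn}\psi)(|\psi|-\varepsilon)^+$. This function vanishes near $Z$. So $\psi_\varepsilon/p$, extended by zero to $Z$, is Lipschitz on bounded intervals. By (P4),
$$\psi_\varepsilon(u)=p(u)\cdot(\psi_\varepsilon/p)(u)\in\mathbf D_0.$$
Since $\psi_\varepsilon(u)\rightharpoonup\psi(u)$ as $\varepsilon\downarrow0$, we get $\psi(u)\in\mathbf D_0$.

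It remains to choose $q$, by Hermite interpolation, so that $q=0$ and $q'=1$ on $Z$. ∎

THEOREM 4.3. *Assume $\dim\mathbf{HD}<\infty$. Then Problem (1.2) has an optimal solution for every source if and only if $\mathbf{HB}\subset\mathbf{HD}$.*

PROOF. Suppose $h\in\mathbf{HB}-\mathbf{HD}$. The point evaluations span the dual of the finite-dimensional space $\mathbf{HD}+\mathbb Rh$. So some $f\in L_0(X)$ annihilates $\mathbf{HD}$ and has $\langle f,h\rangle=1$. This $f$ is a source, since $1\in\mathbf{HD}$. By Theorem 3.4 it admits no optimal solution.

Now suppose $\mathbf{HB}\subset\mathbf{HD}$ and let $f$ be any source. Write $w_f=r^{-1}\nabla u$. By Lemma 2.1, $u$ is bounded and $\ell_u$ vanishes on the bounded elements of $\mathbf D$. Take $q$ from Lemma 4.2 and put $v=q(u)\in\mathbf S\cap\mathbf D_0$.

Every $h\in\mathbf H_1$ lies in $\mathbf{HD}$, so $D(v,h)=0$ and $h\,q'(u)\in\mathbf D$. Lemma 4.1 gives

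$$\langle\Delta v,h\rangle=\ell_v(h)=\ell_u(h\,q'(u))=0.$$

Let $A$ be $u$-summable. Lemmas 3.2 and 3.3, applied to $v$, show that $\ell_v(A)\le0$. By Lemma 3.1 with $k=1-q'(u)$ and by Lemma 4.1,

$$\langle f,\varphi_A\rangle-\|\varphi_A\|_{|w_f|}\le\ell_u(A)=\ell_u(\varphi_A\,q'(u))=\ell_v(A)\le0.$$

Thus $\delta(f)=0$, and Lemma 2.2 applies. ∎

## 5. A cut which carries no current

By Corollary 3.5, on a network in $O_{HD}$ some current crosses every cut between $a$ and $b$. We now construct a network where this fails.

The construction combines two classical ideas, the balanced Wheatstone bridge and the matched termination. In a finite network we keep a single path between the terminals, chosen so that one of its edges carries no current. Every other edge is replaced by an infinite network of the same resistance, built in the same way.

Let $I$ be the icosahedron, with vertices $o,o',\alpha_i,\beta_i$ $(i\in\mathbb Z/5)$ and edges

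$$o\alpha_i,\quad o'\beta_i,\quad\alpha_i\alpha_{i+1},\quad\beta_i\beta_{i+1},\quad\alpha_i\beta_i,\quad\alpha_{i+1}\beta_i.$$

The four edges of the path $\alpha_0,o,\alpha_3,\alpha_2,\alpha_1$ are called *solid*. The other 26 edges are called *ports*. Name the two ends of each port $e^-$ and $e^+$. Let $e\mapsto\bar e$ be the involution of the ports which exchanges the entries in each column below and fixes the remaining twelve ports:

$$\begin{array}{ccccccc}
o\alpha_1&o\alpha_2&\alpha_0\alpha_1&\alpha_1\beta_0&\alpha_1\beta_1&\alpha_2\beta_1&\alpha_2\beta_2\\
\beta_0\beta_1&\beta_2\beta_3&\alpha_0\beta_0&\beta_1\beta_2&\beta_3\beta_4&\beta_4o'&o\alpha_4
\end{array}\tag{5.1}$$

Let $\Lambda$ be the group with a generator $t_e$ for each port and the relations $t_et_{\bar e}=1$. Its Cayley graph $T$ is the 26-regular tree. We root $T$ at $1$ and write $|g|$ for the distance from the root.

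Define a graph $G_0$ as follows.

* For each $g\in\Lambda$, take twelve nodes $(g,x)$, one for each vertex $x$ of $I$. For each solid edge $xz$, join $(g,x)$ to $(g,z)$ by a path of 19 arcs. These nodes and paths form the *cell* $g$.
* For each edge $\{g,gt_e\}$ of $T$, join $(g,e^-)$ to $(gt_e,\bar e^{\,-})$, and $(g,e^+)$ to $(gt_e,\bar e^{\,+})$, by paths of 4 arcs. These paths are called *links*.

Orient the arcs arbitrarily and take $r=1$. The graph $G_0$ has bounded degree, and $\Lambda$ acts on it, as an undirected graph, by left multiplication.

LEMMA 5.1. *The graph $G_0$ is connected and planar.*

PROOF. Call an edge $xz$ of $I$ *joined* if $(g,x)$ and $(g,z)$ lie in one component of $G_0$. This does not depend on $g$. Solid edges are joined. Because of the links, a port $e$ is joined if and only if $\bar e$ is.

In (5.1), the ends of each upper entry are connected by solid edges and lower entries of earlier columns. By induction, all entries are joined. The solid edges and the lower row form a spanning tree of $I$. So each cell lies in one component, and the links make $G_0$ connected.

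For planarity, add the cells one at a time along $T$, drawing the ports not yet used as edges. Each step replaces an edge by a two-terminal graph which becomes a subdivision of $I$ when its terminals are joined by an edge. This preserves planarity. A countable graph is planar if all its finite subgraphs are [2]. ∎

Give each edge of $I$ resistance 19. By Foster's theorem (cf. [7]), the effective resistances across the 30 edges add up to $19(12-1)$. By symmetry each equals $209/30$. Since $30/209=1/19+1/11$, the effective resistance between the ends of $e$ in $I-e$ is 11. The path lengths above were chosen because

$$4+11+4=19.$$

For a port $e$, let $v_e$ be the function on $I$ which is $0$ at $e^-$, is $1$ at $e^+$, and is harmonic elsewhere. Put

$$e_0=\alpha_0\alpha_1,\qquad a=(1,e_0^-),\qquad b=(1,e_0^+).$$

We define $u$ on $G_0$ recursively. Set $u(1,\cdot)=\frac{209}{30}v_{e_0}$. If $g'=gt_e$ is a child of $g$, set

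$$i_{g'}=\frac{u(g,e^+)-u(g,e^-)}{19},\qquad u(g',\cdot)=u(g,e^-)+4i_{g'}+11\,i_{g'}v_{\bar e}.\tag{5.2}$$

Extend $u$ linearly along the solid paths and the links. We call $\bar e$ the *entry port* of $g'$, and $e_0$ the entry port of the root.

LEMMA 5.2. *The free current of $f=f_{ab}$ on $G_0$ is $\nabla u$.*

PROOF. By (5.2), $u(g',\bar e^{\,\pm})=u(g,e^\pm)\mp4i_{g'}$. So the links to the child $g'$ contribute $\pm i_{g'}$ to $\Delta u$ at $(g,e^\pm)$, exactly as an edge $e$ of resistance 19 would. In the root cell, $\Delta u$ can therefore be computed in $I$, and it equals $f$.

In a cell $g'\ne1$ with entry port $\bar e$, the solid paths and the links to the children act as $I-\bar e$. They contribute $\pm i_{g'}$ at $(g',\bar e^{\,\pm})$ and zero elsewhere. The links to the parent contribute $\mp i_{g'}$ at these two nodes. Hence $\Delta u=f$ on all of $G_0$.

The energy of $u(g',\cdot)$ in $I-\bar e$ is $11i_{g'}^2$. It consists of the energy of the solid paths and a term $19i_{g''}^2$ for each child $g''$ of $g'$. Thus $E_m=\sum_{|g|=m}i_g^2$ satisfies

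$$E_{m+1}\le\tfrac{11}{19}E_m\qquad(m\ge1).$$

The cell $g'$ and the links to its parent have total energy at most $19i_{g'}^2$. Therefore $D(u)<\infty$.

Let $w_m$ be the restriction of $\nabla u$ to the cells with $|g|<m$ and the links between them. Then

$$\partial w_m=f-\sum i_{gt_e}\bigl(\varphi_{\{(g,e^+)\}}-\varphi_{\{(g,e^-)\}}\bigr),$$

where the sum is over the pairs $(g,e)$ with $|g|=m-1$ and $|gt_e|=m$.

By Lemma 5.1, we can fix a path $\pi_e$ from $(1,e^-)$ to $(1,e^+)$ for each port $e$. For each pair in the sum, add to $w_m$ a flow of size $i_{gt_e}$ along $g\pi_e$. The result $w_m'$ belongs to $\mathbf F_1(f)$. The paths $g\pi_e$ have bounded length, and since the degrees are bounded, each arc lies on boundedly many of them. By the Schwarz inequality,
$$H(w_m'-w_m)\le\text{const}\cdot E_m\to0.$$
Also $H(w_m-\nabla u)\to0$. So $\nabla u$ lies in the closure of $\mathbf F_1(f)$, and Lemma 2.1 identifies it with $w_f$. ∎

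Call a finite path *live* if $\nabla u\ne0$ on each of its arcs.

LEMMA 5.3. *No live path joins $a$ and $b$.*

PROOF. Let $G(g)$ consist of the cell $g$, the cells of its descendants, and the links between these cells. We prove a stronger statement: if the entry port $\epsilon$ of $g$ is neither $o\alpha_1$ nor $o\alpha_2$, then no live path in $G(g)$ joins $(g,\epsilon^-)$ to $(g,\epsilon^+)$.

Suppose this is false. Among all $g$, choose a counterexample path of least length. It is simple. Split it at its visits to the twelve nodes $(g,x)$. Each piece is either a solid path of the cell $g$, or an excursion which leaves by one link to a child $gt_e$ and returns by the other.

Such an excursion contains a shorter live path in $G(gt_e)$ between the ends of the entry port $\bar e$. By minimality, $\bar e$ is $o\alpha_1$ or $o\alpha_2$. So $e$ is $\beta_0\beta_1$ or $\beta_2\beta_3$. Also $e\ne\epsilon$: for $g\ne1$ the port $\epsilon$ leads to the parent, and for $g=1$ we have $\epsilon=\alpha_0\alpha_1$.

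Thus the ends of $\epsilon$ are connected, without using $\epsilon$, in the forest formed by the solid edges and the two isolated edges $\beta_0\beta_1$, $\beta_2\beta_3$. Both ends must then lie in $\{\alpha_0,o,\alpha_3,\alpha_2,\alpha_1\}$. The only ports with this property are $o\alpha_1$, $o\alpha_2$ and $\alpha_0\alpha_1$. Hence $\epsilon=e_0$, and our path traverses the solid path from $(g,o)$ to $(g,\alpha_3)$.

The reflection $\alpha_i\mapsto\alpha_{1-i}$, $\beta_i\mapsto\beta_{-i}$ of $I$ exchanges $\alpha_0$ and $\alpha_1$ and fixes $o$ and $\alpha_3$. Therefore $v_{e_0}(o)=v_{e_0}(\alpha_3)=1/2$. Since $u(g,\cdot)$ is an affine function of $v_{e_0}$, we get $u(g,o)=u(g,\alpha_3)$. So the path is not live, a contradiction. ∎

THEOREM 5.4. *There exist a finitely generated free group, a planar Cayley graph $G$ of this group with respect to a finite generating set, and nodes $a,b$ of $G$ with the following property. For $r=1$ and $f=f_{ab}$, the free current $w_f$ vanishes on every arc of some cut separating $a$ from $b$. In particular, $M^*(f;|w_f|)=0$, $\delta(f)=1$, and Problem (1.2) has no optimal solution.*

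PROOF. We place $G_0$ inside a Cayley graph without changing the current. Let $\Lambda_0\subset\Lambda$ be the subgroup of elements of even length. It acts freely on the vertices and edges of $T$, so it is a free group. It also acts freely on the nodes of $G_0$, with finitely many orbits. Let $x_1,\dots,x_k$ represent these orbits.

Let $\Psi$ be the free product of $\Lambda_0$ with the free group on $s_1,\dots,s_k$. Embed the nodes of $G_0$ in $\Psi$ by $\iota(gx_i)=gs_i$, and put

$$\Sigma=\{\iota(x)^{-1}\iota(z);\ x,z\text{ adjacent in }G_0\}.$$

This set is finite and symmetric. Join $\gamma$ to $\gamma\sigma$ for all $\gamma\in\Psi$ and $\sigma\in\Sigma$. The resulting graph is the union of the copies $\gamma\iota(G_0)$, one for each coset $\gamma\Lambda_0$. Let $G$ be the component containing $\iota(G_0)$. It is isomorphic to the Cayley graph of the subgroup generated by $\Sigma$, which is free by the Nielsen–Schreier theorem.

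Consider a chain $\gamma_0,\dots,\gamma_m$ with $m\ge1$, in which $\gamma_{l-1}\ne\gamma_l$ both lie in a copy $C_l$, and consecutive copies are different. Then

$$\gamma_{l-1}^{-1}\gamma_l=s_{i_l}^{-1}g_ls_{j_l}\ne1,\qquad g_l\in\Lambda_0,$$

where the coset of $C_l$ is $\gamma_{l-1}s_{i_l}^{-1}\Lambda_0=\gamma_ls_{j_l}^{-1}\Lambda_0$. Since $C_l\ne C_{l+1}$, we have $j_l\ne i_{l+1}$. There is thus no cancellation in the product of these words, and $\gamma_m\ne\gamma_0$.

It follows that two copies share at most one node and that every cycle lies in a single copy. So $G$ is planar, by Lemma 5.1 and [2].

Extend $\nabla u$ from $\iota(G_0)$ to $G$ by zero. Its sum around each cycle vanishes, so it is a gradient. It is still the limit of the flows $w_m'$. By Lemma 2.1 it is the free current on $G$.

Finally, let $A$ be the set of nodes that can be reached from $b$ along arcs with non-zero current. Lemma 5.3 gives $a\notin A$, and the current vanishes on the cut between $A$ and $X-A$. The last assertions follow from Lemma 2.2. ∎

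REMARK 5.5. With respect to a free basis, the same group has a tree as its Cayley graph. There $\mathbf F_1(f)$ has a single element, so $\delta(f)=0$ for every source. Thus the solvability of Problem (1.2) depends on the generating set. Pete and Timár [9] found a dependence of this kind for the connectedness of the free uniform spanning forest, by a different method.

These two graphs also show that neither inequality in (3.4) survives without the hypothesis on $f$. On a regular tree of degree at least three, $\delta(f_{ab})=0$ while the right side is positive. In Theorem 5.4, $\delta(f_{ab})=1$ while the right side is less than one.
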